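# Extremal Structures for Learning Gaussian Trees: A Short Proof via Partial Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extremal-structure theorem of Tan, Anandkumar and Willsky is revisited. For a fixed collection of edge correlations, it states that the star minimizes the approximate error exponent for learning a Gaussian tree. It also states that the Markov chain maximizes this exponent when all correlations are below 0.63055 in magnitude. A short, self-contained proof is given. One covariance computation shows that every relevant crossover rate equals $\log^2(1-t)/(8t)$, where $t$ is a squared partial correlation. The monotonicity on which the theorem rests can then be read off, and the bound on the correlations is not needed.

## I. Introduction

The Chow–Liu algorithm [2] estimates the graph of a tree-structured distribution by a maximum-weight spanning tree, with empirical mutual informations as weights. It errs when a non-edge appears more informative than an edge on the path between its endpoints. For Gaussian models, Tan, Anandkumar and Willsky [1] approximated the exponential rate of each such *crossover* by a signal-to-noise ratio (SNR). The smallest of these ratios is the *approximate error exponent* $\widetilde K_p$.

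Their main result [1, Theorem 8] compares trees that carry the same edge correlations. The star has the smallest $\widetilde K_p$. The chain has the largest, provided that every correlation has magnitude below $\rho_{\rm crit}=0.63055$. Whether this proviso can be dropped was left open.

Two questions are addressed here. (i) Is there a simple reason for the theorem? (ii) Is the threshold needed?

### A. Summary of Main Results

Our main observation is that one number controls both the signal and the noise. Suppose that an edge and a competing non-edge share a node. Their mutual informations then differ by $-\frac12\log(1-t)$, where $t$ is a squared partial correlation, and the noise variance is exactly $t$. If they share no node, the corresponding variance is at most $t$ (Lemma 2). The theorem follows in a few lines, for all correlations (Theorem 4).

The proof in [1] rests on a four-part monotonicity lemma. One part is reduced by differentiation to the sign of a bivariate quartic, and the proofs of the two parts involving $\rho_{\rm crit}$ are omitted. A second four-part lemma and an optimization over line graphs follow. Here the monotonicity comes from the positivity of the Taylor coefficients of $-\log(1-t)$, and neither the second lemma nor line graphs are used.

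The explicit expression analyzed in [1, Appendix D] differs from the SNR that it is meant to evaluate. To cover both readings of the theorem, we also prove it for that expression, on the full range claimed in [1] (Proposition 5). Theorem 4 does not depend on this supplement.

### B. Related Work

The closest work is [1], which builds on the discrete analysis in [3]. The SNR formula, the idea of reducing to adjacent edges, and the comparison arguments for the star and the chain all come from [1]. In particular, our last step is a condensed form of the cut argument in [1, Appendix E]. We reprove all that we use. The new ingredient is the evaluation of the rate in Lemma 2. The conference version [4] announced the theorem without a threshold, but [1] acknowledges an error in its original manuscript and imposes one. Tandon, Tan and Zhu [5] later showed that stars and chains are extremal for homogeneous Ising trees.

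The tools behind Lemma 2 are classical. Pinsker [6] showed that the information density of a Gaussian pair with correlation $\rho$ has variance $\rho^2$; see also [7]. By the delta method, our identity (11) corresponds to a special case of the Pearson–Filon formula [8] for the covariance of sample correlations. Conditional mutual information is used to analyze the Chow–Liu algorithm in [9], and partial correlations govern the sample complexity bounds for structure learning in [10]. None of these results is assumed below.

### C. Paper Outline

Section II defines the exponent, and Section III evaluates it. Section IV identifies the extremal trees, and Section V concludes. The appendices contain the remaining proofs in full.

## II. Preliminaries and Problem Statement

### A. Gaussian Tree Models

Let $p$ be a Gaussian distribution on $\mathbb R^d$, $d\ge3$, with zero means and unit variances, that is Markov on a spanning tree with edge set $\mathcal E_p$. Each edge correlation satisfies $0<|\rho_e|<1$. For a node pair $e'$, let $\mathrm{Path}(e')$ be the set of edges on the path joining its nodes. The Markov property gives

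$$\rho_{e'}=\prod_{e\in \mathrm{Path}(e')}\rho_e. \tag{1}$$

Any node pair $e=(i,j)$ has mutual information $I_e=-\frac12\log(1-\rho_e^2)$ and *information density*

$$s_e:=\log\frac{p_{i,j}(x_i,x_j)}{p_i(x_i)p_j(x_j)}=I_e+\frac{2\rho_e x_ix_j-\rho_e^2(x_i^2+x_j^2)}{2(1-\rho_e^2)}. \tag{2}$$

### B. The Approximate Error Exponent

For a non-edge $e'$ and an edge $e\in\mathrm{Path}(e')$, the *approximate crossover rate* is

$$\widetilde J_{e,e'}=\frac{(I_e-I_{e'})^2}{2\,\mathrm{Var}(s_e-s_{e'})}. \tag{3}$$

The variance is positive because $s_e-s_{e'}$ is a nonconstant polynomial. In [1], this rate is introduced as the value of a least-squares problem and then identified with (3). Appendix A rederives that identification. The *approximate error exponent* is

$$\widetilde K_p:=\min_{e'\notin\mathcal E_p}\ \min_{e\in\mathrm{Path}(e')}\widetilde J_{e,e'}. \tag{4}$$

### C. Problem Statement

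Fix $\rho_1,\dots,\rho_{d-1}\in(-1,1)\setminus\{0\}$, indexed so that the squares $u_i:=\rho_i^2$ satisfy

$$u_1\le u_2\le\dots\le u_{d-1}.$$

Let $\mathcal P(\boldsymbol\rho)$ consist of all models obtained by placing these correlations, in any order, on the edges of any tree with $d$ nodes. We seek models that minimize and maximize $\widetilde K_p$ over $\mathcal P(\boldsymbol\rho)$. They need not be unique: when all $u_i$ are equal, Corollary 3 shows that all trees tie.

## III. Simplification of the Error Exponent

For $u,v\in(0,1)$, define

$$w(u,v):=\frac{\log^2(1-t)}{8t},\qquad\text{where}\quad t=t(u,v):=\frac{u-uv}{1-uv}. \tag{5}$$

**Lemma 1 (Monotonicity).** *The function $w(u,v)$ is increasing in $u$ and decreasing in $v$.*

*Proof:* The expressions

$$t=\frac{1-v}{1/u-v}=1-\frac{1-u}{1-uv}$$

show that $t\in(0,1)$ increases with $u$ and decreases with $v$. Moreover, $8w=t\,(1+t/2+t^2/3+\cdots)^2$ increases with $t$. ∎

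**Lemma 2 (Closed Form of the Crossover Rate).** *For every non-edge $e'$ and every $e\in\mathrm{Path}(e')$,*

$$\widetilde J_{e,e'}\ \ge\ w\big(\rho_e^2,\ \rho_{e'}^2/\rho_e^2\big),$$

*with equality if $e$ and $e'$ share a node.*

*Proof (Sketch):* With $t=(\rho_e^2-\rho_{e'}^2)/(1-\rho_{e'}^2)$, the numerator of (3) is $\frac14\log^2(1-t)$. The variance is $t$ minus a nonnegative term, which vanishes when a node is shared. Appendix B gives the computation. ∎

The equality case has an intuitive explanation. For a chain $x_1-x_2-x_3$, the Markov property gives

$$s_{1,2}-s_{1,3}=\log\frac{p(x_1\mid x_2,x_3)}{p(x_1\mid x_3)}.$$

This is the information density of $x_1$ and $x_2$ given $x_3$. The contest between two pairs is therefore described by a *single* Gaussian pair, whose squared correlation is $t=\rho_{1,2\mid3}^2$.

Write $e\sim f$ if $e$ and $f$ are distinct edges of the tree with a common node.

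**Corollary 3 (Reduction to Adjacent Edges).** *With the minimum taken over ordered pairs,*

$$\widetilde K_p=\min_{e\sim f}\ w(\rho_e^2,\rho_f^2). \tag{6}$$

*Proof:* The path of a non-edge $e'$ has at least two edges, so each $e$ on it is adjacent to some $f$ on it. By (1), $\rho_{e'}^2/\rho_e^2\le\rho_f^2$. Lemmas 1 and 2 give $\widetilde J_{e,e'}\ge w(\rho_e^2,\rho_f^2)$. Conversely, any two adjacent edges $e,f$ form the path of a non-edge $e'$, and for that non-edge equality holds. ∎

## IV. Extremal Structures for Learning

### A. Main Result: Best and Worst Trees

Let $p_{\rm star}\in\mathcal P(\boldsymbol\rho)$ be a star. Let $p_{\rm chain}\in\mathcal P(\boldsymbol\rho)$ be the chain whose consecutive edges carry $\rho_1,\dots,\rho_{d-1}$.

**Theorem 4 (Extremality of the Star and the Chain).** *For all $\rho_1,\dots,\rho_{d-1}\in(-1,1)\setminus\{0\}$ and every $p\in\mathcal P(\boldsymbol\rho)$,*

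$$\widetilde K_{p_{\rm star}}\ \le\ \widetilde K_p\ \le\ \widetilde K_{p_{\rm chain}}. \tag{7}$$

*Proof (Idea):* In a star, every pair of edges enters (6). In any tree, one of the $m$ weakest edges must touch one of the others, and this is no better than placing $\rho_m$ next to $\rho_{m+1}$. Appendix C gives the proof. ∎

Theorem 4 contains [1, Theorem 8] and removes its hypothesis $|\rho_i|<\rho_{\rm crit}$. By (6) and Lemma 1, the extreme values are

$$\widetilde K_{p_{\rm star}}=w(u_1,u_{d-1}),\qquad \widetilde K_{p_{\rm chain}}=\min_{1\le m\le d-2}w(u_m,u_{m+1}).$$

Thus a model is hard to learn when a weak edge touches a strong one. The star forces the weakest edge to touch the strongest, while the sorted chain keeps adjacent edges as similar as possible.

### B. The Role of the Threshold

Write $a=\rho_e$ and $r=\rho_{e'}$. The expression used for the rate in [1, Appendix D] is

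$$J^\circ_{e,e'}:=\frac{\left[\frac12\log\frac{1-r^2}{1-a^2}\right]^2}{\frac{2(r^4+r^2)}{(1-r^2)^2}+\frac{2(a^4+a^2)}{(1-a^2)^2}-\frac{4r^2(a^2+1)}{(1-r^2)(1-a^2)}}. \tag{8}$$

It differs from (3) because [1, Appendix C] leaves out the terms of (2) in $x_i^2$ and $x_j^2$. For instance, as $r\to0$, (8) assigns to $s_e$ the variance $(a^4+a^2)/(1-a^2)^2$, whereas the true variance is $a^2$. The threshold in [1] arises in the analysis of (8).

Our argument applies even if (8) is taken as the definition of the rate.

**Proposition 5 (Extremality for the Variant Rate).** *Replace $\widetilde J$ by $J^\circ$ in (4). Then the first inequality in (7) holds for all correlations. The second holds whenever all $\rho_i^2\le 2/5$, and in particular whenever all $|\rho_i|<0.63055$.*

*Proof:* See Appendix D. ∎

## V. Conclusion

The approximate error exponent of a Gaussian tree is an increasing function of the smallest squared partial correlation of an edge given a neighboring node. The extremality of the star and of the sorted chain follows for all edge correlations. Like [1, Theorem 8], this result concerns the approximate exponent, and no claim is made about the exact large-deviation exponent.

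## Appendix A: Derivation of (3)

For $\mathbf x\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ and symmetric $\mathbf G$, the Gaussian fourth-moment formula gives

$$\mathrm{Cov}(\mathbf x^T\mathbf G\mathbf x,\ x_ix_j)=2(\boldsymbol\Sigma\mathbf G\boldsymbol\Sigma)_{ij},\qquad \mathrm{Var}(\mathbf x^T\mathbf G\mathbf x)=2\,\mathrm{Tr}\big((\mathbf G\boldsymbol\Sigma)^2\big). \tag{9}$$

Let $\boldsymbol\Sigma_e$ be the covariance matrix of $\mathbf x_e=(x_i,x_j)^T$, and let $\mathbf I$ be the identity matrix. Then (2) reads

$$s_e=I_e+\mathbf x_e^T\mathbf G_e\mathbf x_e,\qquad \mathbf G_e:=\tfrac12(\mathbf I-\boldsymbol\Sigma_e^{-1}). \tag{10}$$

The same matrix $\mathbf G_e$ is the gradient, at unit variances, of $I_e=\frac12\log(\Sigma_{ii}\Sigma_{jj}/\det\boldsymbol\Sigma_e)$.

Now let $\mathbf x$ collect the three or four variables in $e$ and $e'$, with covariance $\boldsymbol\Sigma$. Put $g=I_e-I_{e'}$ and $\mathbf G=\nabla_{\boldsymbol\Sigma}\,g$, so that $s_e-s_{e'}=g+\mathbf x^T\mathbf G\mathbf x$. The least-squares problem of [1], in the form solved in its Appendix C, is

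$$\min_{\boldsymbol\Delta=\boldsymbol\Delta^T}\Big\{\tfrac14\mathrm{Tr}\big((\boldsymbol\Sigma^{-1}\boldsymbol\Delta)^2\big)\ :\ g+\mathrm{Tr}(\mathbf G\boldsymbol\Delta)=0\Big\}.$$

In the variable $\boldsymbol\Sigma^{-1/2}\boldsymbol\Delta\boldsymbol\Sigma^{-1/2}$, this is a quarter of the squared distance from the origin to a hyperplane with normal $\boldsymbol\Sigma^{1/2}\mathbf G\boldsymbol\Sigma^{1/2}$. Its value is $g^2/\big(4\,\mathrm{Tr}((\mathbf G\boldsymbol\Sigma)^2)\big)$, which equals (3) by (9). ∎

## Appendix B: Proof of Lemma 2

Let $e=(i,j)$ and $e'=(k,l)$, with the nodes in the order $k,i,j,l$ along the path. We allow $k=i$ or $l=j$. Put

$$a=\rho_{i,j},\qquad b=\rho_{k,i},\qquad c=\rho_{j,l},\qquad r=\rho_{k,l}=abc,$$

where the correlation of a node with itself is $1$.

By (9) and (10), the covariances of $s_e$ with $x_i^2$, $x_ix_j$ and $x_j^2$ are the entries of

$$\boldsymbol\Sigma_e^2-\boldsymbol\Sigma_e=\begin{pmatrix}a^2&a\\a&a^2\end{pmatrix}.$$

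By (1), the centered Gaussian vector $(x_k-bx_i,\ x_l-cx_j)$ is uncorrelated with $(x_i,x_j)$, and hence independent of it. Therefore

$$\mathrm{Cov}(s_e,x_k^2)=a^2b^2,\qquad \mathrm{Cov}(s_e,x_kx_l)=r,\qquad \mathrm{Cov}(s_e,x_l^2)=a^2c^2.$$

Expanding $s_{e'}$ by (2) gives

$$\mathrm{Cov}(s_e,s_{e'})=\frac{r^2\,(2-a^2b^2-a^2c^2)}{2(1-r^2)}. \tag{11}$$

The same computation with $(k,l)=(i,j)$ is valid for any node pair. It gives $\mathrm{Var}(s_e)=a^2$ and $\mathrm{Var}(s_{e'})=r^2$. Hence

$$\mathrm{Var}(s_e-s_{e'})=a^2+r^2-2\,\mathrm{Cov}(s_e,s_{e'})=\frac{a^2-r^2}{1-r^2}-\frac{a^2r^2(1-b^2)(1-c^2)}{1-r^2}.$$

The first fraction is $t=t(a^2,r^2/a^2)$. The second is nonnegative, and it vanishes if $k=i$ or $l=j$. Finally,

$$I_e-I_{e'}=-\tfrac12\log\frac{1-a^2}{1-r^2}=-\tfrac12\log(1-t).$$

Substituting into (3) proves the lemma. ∎

## Appendix C: Proof of Theorem 4

Let $e_i$ be the edge of $p$ that carries $\rho_i$.

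*The star.* For $p_{\rm star}$, (6) is the minimum of $w(u_i,u_j)$ over all $i\ne j$. For $p$, it is the minimum over some of these pairs. Hence $\widetilde K_{p_{\rm star}}\le\widetilde K_p$.

*The chain.* Fix $1\le m\le d-2$. The tree is connected, so the edge sets $\{e_1,\dots,e_m\}$ and $\{e_{m+1},\dots,e_{d-1}\}$ meet at a node. Thus $e_i\sim e_j$ for some $i\le m<j$. By (6) and Lemma 1,

$$\widetilde K_p\le w(u_i,u_j)\le w(u_i,u_{m+1})\le \underline{w(u_m,u_{m+1})}\le w(u_{m+1},u_{m+1})\le \underline{w(u_{m+1},u_m)}. \tag{12}$$

As $m$ varies, the underlined quantities run through all the terms of (6) for $p_{\rm chain}$. Hence $\widetilde K_p\le\widetilde K_{p_{\rm chain}}$. ∎

## Appendix D: Proof of Proposition 5

Write (8) as $w^\circ(u,v)$, where $u=a^2$ and $v=r^2/a^2$. Lemma 2 then holds for $J^\circ$ and $w^\circ$, with equality, by definition. Beyond Lemma 2, Corollary 3 and the star argument use only that the function decreases in $v$. The inequalities (12) use, in addition, only that it increases in $u$ for $u\le v\le u_{d-1}$. It suffices to check these two properties.

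Put

$$P=\frac1{1-u},\qquad Q=\frac1{1-uv},\qquad D=P-Q,\qquad L=\log\frac PQ.$$

With $t$ as in (5), we have $D=Pt$ and $L=-\log(1-t)$. Half the denominator of (8) is

$$(Q-1)(2Q-1)+(P-1)(2P-1)-2(Q-1)(2P-1)=D(1+2D).$$

Consequently,

$$8w^\circ=\frac{L^2}{D(1+2D)}=\Big(\frac Lt\Big)^2\cdot\frac{t}{P(1+2Pt)}.$$

For fixed $u$, both factors on the right increase with $t$. So $w^\circ$ decreases in $v$ throughout $(0,1)^2$.

Now let $u\le v\le2/5$. Then $1<P\le5/3$ and $1<Q\le25/21$, so

$$P+Q-1\le\frac{13}7,\qquad D=uQ\,\frac{1-v}{1-u}\le uQ<\frac12.$$

Since $D=2\sqrt{PQ}\,\sinh(L/2)\ge L\sqrt{PQ}$, we also have

$$\frac{2D}L\ge2\sqrt{PQ}=P+Q-\frac{D^2}{(\sqrt P+\sqrt Q)^2}\ge P+Q-\frac1{16}.$$

From $u\,\partial_uP=P(P-1)$ and $u\,\partial_uQ=Q(Q-1)$, we get $u\,\partial_uL=D$ and $u\,\partial_uD=D(P+Q-1)$. Therefore

$$u\,\partial_u\log w^\circ=\frac{2D}L-(P+Q-1)\Big(1+\frac{2D}{1+2D}\Big)\ \ge\ 1-\frac1{16}-\frac{13}7\cdot\frac12\ >\ 0.$$

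This is the second property. The last assertion follows from $0.63055^2<2/5$. ∎
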